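\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\newcommand{\cF}{\mathcal F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cV}{\mathcal V}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ea}{\varepsilon_{\mathrm{app}}}
\newcommand{\tm}{t_{\mathrm{mix}}}
\newcommand{\tO}{\widetilde O}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{sp}
\DeclareMathOperator{\res}{res}

\begin{document}
\title{LCD: Latent Critic Discovery for Equilibrium Learning in Heterogeneous Multi-Agent Reinforcement Learning}
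\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Agents with different rewards play a general-sum game, in which actor-critic updates can cycle. Sun and Shi (2025) state that an actor-critic method with shared latent critics converges to a stable equilibrium of its gradient dynamics. They assume linear critics, full-rank features and a consistently estimated reward factorization. We note that a stable equilibrium need not exist, and we prove a finite-sample replacement for their theorem. Our method, \textbf{L}atent \textbf{C}ritic \textbf{D}iscovery (\textbf{LCD}), finds an $\eps$-equilibrium of the gradient dynamics of a general-sum average-reward Markov game from $\tO(\eps^{-2})$ steps of one trajectory. The prefactor is polynomial in the mixing time and in the numbers of agents and parameters. It does not involve the number of states or joint actions. No potential function, reward factorization, coverage condition or Bellman completeness is assumed. The critic class may be linear and approximately correct for mixtures of policies near the actor class, or nonlinear and correct for all policies. The exponent of $\eps$ is optimal, and exponentially many samples are necessary if nothing is assumed about the critic's accuracy. A staged version converges almost surely to a single equilibrium.
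\end{abstract}

\section{Introduction}

In multi-agent reinforcement learning (MARL), agents that share an environment often have different rewards. \citet{sun} address this with Latent Objective Discovery (LOD). They model the rewards as mixtures of $K$ latent objectives, train one critic per objective, and let each actor follow the gradient given by its own mixture of critics. Their analysis treats the average-reward setting, with a linear critic, a full-rank feature matrix and a consistent estimator of the mixing weights. Their Theorem 3.1 says that the critics converge when the policy is fixed. Their main result, Theorem 3.2, says that the actors converge almost surely to an asymptotically stable equilibrium of a projected ODE. They give no rate and leave nonlinear critics open.

\medskip\noindent\textbf{Limitations of Existing Convergence Guarantees.}
When rewards differ, the ODE need not be a gradient flow, and their Theorem 3.2 does not hold as stated. Matching pennies meets its assumptions and has no asymptotically stable equilibrium (Proposition~\ref{prop:cycle}). Other actor-critic guarantees deal with cycling by relying on zero-sum or near-potential structure \citep{maheshwari,donmez}, or by changing the solution concept \citep{zhangmazumdar,dandrea}. Methods that reach Nash equilibria of general-sum games pay for every joint action \citep{liu}, or assume low-rank transitions, Bellman completeness or a class of models \citep{ni,xiong,foster}. Appendix~\ref{app:related} gives a fuller account. These results leave the following question open:
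\begin{center}
\textit{Is an accurate critic class enough for heterogeneous agents to reach an equilibrium\\ with polynomially many samples?}
\end{center}

\noindent\textbf{Our Contribution: Latent Critic Discovery (LCD) via Gain Forecasts.}
We answer yes for the equilibria of the gradient dynamics. As in LOD, each agent mixes a small set of shared critics. Our shared critics are the action-value functions of policies tried earlier. Together with stored state samples, they forecast the gain of policies that have not been played. The actors move to an equilibrium of the forecast, which is then tested in the environment. The main point is that the number of failed tests is polynomial in the dimensions and polylogarithmic in the accuracy, although the transition kernel is never learned. Our results are as follows.
\begin{itemize}
\item \emph{Critic.} We bound the number of wrong forecasts over any adaptively chosen sequence of policies (Theorem~\ref{thm:critic}). Nonlinear critics are allowed, and no coverage is needed.
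\item \emph{Actor.} We reach an $\eps$-equilibrium in $\tO(\eps^{-2})$ steps for arbitrary heterogeneous rewards (Theorem~\ref{thm:actor}). To our knowledge, this is the first polynomial sample bound for stationary first-order equilibria of general-sum Markov games whose only structural hypotheses are mixing and the accuracy of the critic class. We also obtain almost sure convergence to a single equilibrium (Theorem~\ref{thm:as}).
\item \emph{Limits.} The rate in $\eps$ is optimal, and some hypothesis on the critic is necessary even when $K=2$ (Proposition~\ref{prop:lower}).
\end{itemize}

\section{Our Method: Latent Critic Discovery (LCD) in MARL}

\noindent\textbf{Preliminaries.}
The game has agents $i\in[N]$, a finite state space $\mathcal S$, a finite joint action space $\mathcal A=\prod_i\mathcal A^i$, an unknown kernel $P$ and unknown mean rewards $R^i$. Training is centralized and follows one trajectory without resets. A policy is a map $\pi:\mathcal S\to\Delta(\mathcal A)$. For $f:\mathcal S\times\mathcal A\to\R$ and $h:\mathcal S\to\R$, write
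\[
(\pi f)(s)=\sum_a\pi(a|s)f(s,a),\qquad (Ph)(s,a)=\sum_{s'}P(s'|s,a)h(s'),
\]
and let $\spn(f)=\max f-\min f$.

All policies that we evaluate mix within $\tm$ steps (Assumption~\ref{as:mix}). Let $\mu^\pi$ be the stationary state law, viewed as a row vector, and let $J_i^\pi=\mu^\pi\pi R^i$ be the gain. Define
\[
G^\pi h=\sum_{t\ge0}P(\pi P)^t(h-\mu^\pi h),\qquad Q_i^\pi=R^i-J_i^\pi+G^\pi\pi R^i,\qquad \tau=4\tm+1.
\]
Mixing gives $\spn(G^\pi h)\le2\tm\spn(h)$. Hence
\begin{equation}\label{eq:bounds}
\|(\pi'-\pi'')f\|_\infty\le\spn(f),\qquad \spn\big(G^\pi(\pi'-\pi'')f\big)\le\tau\spn(f),\qquad \spn(Q_i^\pi)\le\tau.
\end{equation}
These functions solve the Poisson equations
\begin{equation}\label{eq:poisson}
G^\pi h=P(h+\pi G^\pi h)-\mu^\pi h,\qquad Q_i^\pi=R^i+P\pi Q_i^\pi-J_i^\pi .
\end{equation}
Modulo constants, each equation has only one solution, because $v=P\pi v+\text{const}$ forces $\spn(v)=0$. Averaging \eqref{eq:poisson} under $\mu^\sigma\sigma$ gives the first two identities below. Subtracting the equations for $Q_i^\sigma$ and $Q_i^\pi$ gives the third. All three are classical \citep{schweitzer}:
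\begin{align}
\mu^\sigma h&=\mu^\pi h+\mu^\sigma(\sigma-\pi)G^\pi h,\label{eq:I1}\\
J_i^\sigma&=J_i^\pi+\mu^\sigma(\sigma-\pi)Q_i^\pi,\label{eq:I2}\\
Q_i^\sigma&=Q_i^\pi+G^\pi(\sigma-\pi)Q_i^\sigma+\text{const}.\label{eq:I3}
\end{align}

The actors use $\pi_\theta=\prod_i\pi^i_{\theta^i}$, with $\theta\in\Theta=\prod_i\Theta^i\subset\R^m$. Put
\[
g_i(\theta)=\nabla_{\theta^i}J_i^{\pi_\theta},\qquad
\Gap(\theta)=\max_{i}\max_{\vartheta\in\Theta^i}\langle g_i(\theta),\vartheta-\theta^i\rangle .
\]
The zeros of $\Gap$ are the equilibria of the projected ODE driven by $(g_i)_i$. This is the ODE of \citet{sun} when their critic is exact. We call $\theta$ an \emph{$\eps$-equilibrium} if $\Gap(\theta)\le\eps$. The definition uses the true gradients, so it contains no critic bias.

Let $L$ bound the partial derivatives of $\log\pi_\theta$. For a coordinate $p\in[m]$, owned by agent $i(p)$, define the \emph{probe policies}
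\[
\pi_{\theta,p,\beta}=\pi_\theta+(\beta/L)\,\partial_p\pi_\theta,\qquad |\beta|\le1/2 .
\]
Let $\cP$ be the set of all probe policies. Let $\cP_{\rm mix}$ be the set of mixtures $(1-\beta)\pi+\beta\pi'$ with $\pi,\pi'\in\cP$ and $\beta\in[0,1]$. We measure critics in the seminorm
\[
\|f\|=\sup_{\sigma,\pi,\pi'\in\cP}|\mu^\sigma(\pi-\pi')f|\ \le\ \spn(f),
\]
and $\dist$ refers to this seminorm. It averages over states and vanishes on functions of the state alone. Thus only advantages need to be approximated, and only on average.

\subsection{Framework: Forecasting Gains with Shared Critics}

\textbf{Rows and Columns.}
By \eqref{eq:I2}, the quantity $J_i^\sigma+\mu^\sigma(\pi-\sigma)Q_i^\pi$ equals $J_i^\pi$ for every $\sigma$. We use this to forecast $J_i^\pi$. LCD stores \emph{rows}, which are policies $\sigma_0,\sigma_1,\ldots\in\cP$. It also stores \emph{columns}, which are pairs $(i_k,\pi_k)\in[N]\times\cP$ for $k\ge1$. Column $k$ stands for the latent critic $Q^k=Q_{i_k}^{\pi_k}$. A candidate policy $\pi$ determines the table
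\[
A_{jk}(\pi)=\mu^{\sigma_j}(\pi-\sigma_j)Q^k .
\]
Agent $i$ seeks mixing weights $c$ that make $J_i^{\sigma_j}+\sum_kA_{jk}(\pi)c_k$ the same for all $j$. The common value is its forecast.

\medskip\noindent\textbf{Why a Small Table Suffices.}
If no such $c$ exists, then $Q_i^\pi$ is a new direction in the space of critics. If $c$ exists and the forecast is wrong, then $\pi$ is a new row. To limit the number of rows, put $h=(\pi-\pi_k)Q^k$. By \eqref{eq:I1},
\begin{equation}\label{eq:key}
\mu^\sigma(\pi-\sigma)Q^k=\mu^{\pi_k}h+\mu^\sigma(\sigma-\pi_k)\big(G^{\pi_k}h-Q^k\big).
\end{equation}
The function $G^{\pi_k}h$ is the derivative of the action-value function along the mixture from $\pi_k$ to $\pi$. It therefore lies near any linear space that approximates the action-value functions of these mixtures. So $\sigma$ enters each column only through one linear functional on that space.

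\subsection{Critic Decomposition for Latent Critic Discovery}

The learner is given a critic class $\cF$ of covering dimension $d$ (Assumption~\ref{as:critic}). The analysis also uses a linear space $\cL$ of dimension at most $\rho\ge1$, which the learner does not know. We call $\rho$ the \emph{latent rank} and set
\[
\ea=\sup_{i\in[N],\ \pi\in\cP_{\rm mix}}\max\big\{\dist(Q_i^\pi,\cF),\ \dist(Q_i^\pi,\cL)\big\}.
\]
Let $K\le N$ be the dimension of the span of $R^1,\dots,R^N$. In the factor model of \citet{sun}, it is at most the number of latent objectives. In each of the following cases, the existence of $\cL$ is automatic. The proof is in Appendix~\ref{app:rank}.

\begin{Proposition}[Latent Rank]\label{prop:rank}
Let Assumptions \ref{as:reward} to \ref{as:critic} hold.
\begin{enumerate}
\item[(a)] If $\cF$ is linear in $d$ features, one may take $\rho=d$, and $\ea$ is the error of $\cF$ alone.
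\item[(b)] Let $\cF$ be arbitrary. Suppose that every policy $\pi$ satisfies the mixing bound and has $\dist(Q_i^\pi,\cF)=0$ for all $i$. Then one may take $\rho=K(d+1)$ and $\ea=0$.
\item[(c)] Let $\cF$ be arbitrary. One may always take $\rho=K+\operatorname{rank}(P)$, and then $\ea$ is the error of $\cF$ alone.
\end{enumerate}
\end{Proposition}

\subsection{Algorithm}

\textbf{Constants.}
Fix a critic accuracy $e\in(0,1/2]$. Put $\eta=(e/(C\rho\tau))^3$ and $n(x)=\lceil10x\ln(2x/\eta)\rceil$, and define
\[
n_1=n(\rho),\quad n_2=n(\rho n_1),\quad B_1=\sqrt{n_1},\quad B_2=1+2\sqrt{n_2},\quad \zeta=\frac{e}{60B_1B_2}.
\]
We have $B_1B_2=O(\rho^{3/2}\log^{3/2}(\rho/\eta))$. So the absolute constant $C$ can be chosen large enough that
\begin{equation}\label{eq:eta}
6\tau^2\eta\le\zeta .
\end{equation}
Let $\cF_0\subset\cF$ be a smallest $\zeta$-net of $\cF$.

\medskip\noindent\textbf{The Forecast.}
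When row $j$ is created, we play $\sigma_j$ and store an empirical state law $\hat\mu_j$ and gain estimates $\tilde J_{ij}$ for all agents. Column $k$ carries a set $\cV_k\subset\cF_0$ of candidates for $Q^k$. Using lower medians, define
\begin{align}
\hat A_{jk}(\pi)&=\operatorname*{median}_{f\in\cV_k}\ \hat\mu_j(\pi-\sigma_j)f,\nonumber\\
\res_{i,\pi}(c,y)&=\max_j\Big|\tilde J_{ij}+\sum_k\hat A_{jk}(\pi)c_k-y\Big|,\nonumber\\
\hat J_i(\pi)&=\min_{\|c\|_1\le B_1,\ y\in\R}\big\{y+B_2\res_{i,\pi}(c,y)\big\}.\label{eq:forecast}
\end{align}
The minimum is finite because $B_2\ge1$. It is Lipschitz in the medians, so $\hat J_i$ is continuous in $\pi$.

A \emph{test} of $(i,\pi)$ plays $\pi$ and estimates $J_i^\pi$ to accuracy $e/4$. It \emph{passes} if the estimate is within $3e/4$ of $\hat J_i(\pi)$. Lemma~\ref{lem:sample} specifies all the sampling routines.

\medskip\noindent\textbf{LCD Actor-Critic Algorithm.}
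For a target accuracy $\eps$, let $q\ge1$ be the least integer with $8DL\tau q^24^{-q}\le\eps$, where $D$ bounds the diameters of the $\Theta^i$. Set $e=\eps/(8DL\tau q^2)$ and $\beta_j=j/(2\tau q)$. The actors use central differences of order $2q$:
\begin{equation}\label{eq:diff}
\hat g_p(\theta)=2L\tau q\sum_{j=1}^q\frac{(-1)^{j+1}(q!)^2}{j\,(q-j)!\,(q+j)!}
\Big[\hat J_{i(p)}(\pi_{\theta,p,\beta_j})-\hat J_{i(p)}(\pi_{\theta,p,-\beta_j})\Big].
\end{equation}
The field $\hat g$ is continuous, so the fixed point in Algorithm~\ref{alg} exists by Brouwer's theorem.

\begin{algorithm}[t]
\caption{Actor-Critic Algorithm with Latent Critic Discovery}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\eps$, $\delta$, $\cF$, $\rho$, and the constants in Assumptions \ref{as:actor} to \ref{as:critic}
\STATE \textbf{Initialize}: one arbitrary row $\sigma_0\in\cP$ and no columns
\LOOP
\STATE \# Actor step.
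\STATE Find $\theta$ with $\theta=\operatorname{Proj}_\Theta(\theta+\hat g(\theta))$
\STATE Test the $2qm$ pairs $(i(p),\pi_{\theta,p,\pm\beta_j})$ in turn, and \textbf{return} $\theta$ if all pass
\STATE \# Critic step, for the first pair $(i,\pi)$ that failed.
\STATE Measure every $A_{jk}(\pi)$ to accuracy $\zeta$, obtaining $\tilde A_{jk}$
\IF{$|\hat A_{jk}(\pi)-\tilde A_{jk}|>4\zeta$ for some $(j,k)$}
\STATE Delete from $\cV_k$ every $f$ with $|\hat\mu_j(\pi-\sigma_j)f-\tilde A_{jk}|>4\zeta$
\ELSIF{$\res_{i,\pi}(c,y)>9B_1\zeta$ for all $\|c\|_1\le B_1$ and $y\in\R$}
\STATE Add the column $(i,\pi)$, with candidate set $\cF_0$
\ELSE
\STATE Add the row $\pi$
\ENDIF
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}

We use the following assumptions.

\begin{Assumption}\label{as:reward}
The rewards $r_t^i$ lie in $[0,1]$ and have conditional mean $R^i(s_t,a_t)$ given the history up to $(s_t,a_t)$.
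\end{Assumption}
No relation between the rewards of different agents is required.

\begin{Assumption}\label{as:actor}
There are $D,L,M\ge1$ with the following properties. Each $\Theta^i$ is compact and convex, with $\ell_1$-diameter at most $D$. The policy is differentiable in $\theta$, with $|\partial_p\pi_\theta(a|s)|\le L\pi_\theta(a|s)$. Each map $\theta\mapsto\partial_p\pi_\theta(\cdot|s)$ is $M$-Lipschitz from $\ell_1$ to $\ell_1$.
\end{Assumption}
Softmax policies with smooth logits satisfy this assumption. It makes every probe policy a product policy.

\begin{Assumption}\label{as:mix}
For every $\pi\in\cP_{\rm mix}$, any two rows of $(\pi P)^{\tm}$ are within total variation distance $1/2$.
\end{Assumption}
If the actor policies are positive and their chains are irreducible and aperiodic, a finite $\tm$ exists by compactness.

\begin{Assumption}\label{as:critic}
Every $f\in\cF$ has $\spn(f)\le2\tau$. For every $u\in(0,1]$, the class $\cF$ contains a $u$-net with at most $(C_\cF/u)^d$ elements.
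\end{Assumption}
This holds for linear critics of span at most $2\tau$ in any $d$ features, with no rank or eigenvalue condition. It also holds for bounded classes that are Lipschitz in $d$ bounded parameters, such as neural networks with bounded weights.

Below, $c_0$ and $c_1$ are positive absolute constants. The notation $\tO$ hides powers of logarithms of $D,L,M,N,C_\cF,d,m,\rho,\tau,1/\delta$ and the inverse accuracy. It hides no dependence on $|\mathcal S|$ or $|\mathcal A|$.

\begin{Theorem}[Mistake bound for the critic step]\label{thm:critic}
Under Assumptions \ref{as:reward} to \ref{as:critic}, let $e\in(0,1/2]$ satisfy
\[
\ea\le\frac{c_0\,e}{\tau\rho^{3/2}\log^4(\rho\tau/e)} .
\]
Let any adaptive rule choose tests $(i,\pi)\in[N]\times\cP$, and run the critic step after each failure. With probability at least $1-\delta$:
\begin{enumerate}
\item[(a)] every passed test has $|\hat J_i(\pi)-J_i^\pi|\le e$;
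\item[(b)] at most $\tO(\rho(\rho+d))$ tests ever fail;
\item[(c)] the initialization and all critic steps together use $\tO(\tau^3\rho^7(\rho+d+m)/e^2)$ environment steps.
\end{enumerate}
\end{Theorem}

\begin{Theorem}[Finite-sample convergence of the actor step]\label{thm:actor}
Under Assumptions \ref{as:reward} to \ref{as:critic}, let $\eps\in(0,1/2]$ satisfy
\begin{equation}\label{eq:floor}
\ea\le\frac{c_1\,\eps}{DL\tau^2\rho^{3/2}\log^6(DL\rho\tau/\eps)} .
\end{equation}
With probability at least $1-\delta$, Algorithm~\ref{alg} returns $\theta$ with $\Gap(\theta)\le\eps$ after $\tO(\rho(\rho+d))$ actor steps, and the number of environment steps is
\begin{equation}\label{eq:samples}
\tO\!\left(\frac{D^2L^2\tau^5\rho^7(\rho+d)\,m}{\eps^2}\right).
\end{equation}
\end{Theorem}

Up to logarithms, the attainable gap is linear in $\ea$. By Proposition~\ref{prop:rank}, one may substitute $\rho=d$ for a linear critic and $\rho=K(d+1)$ for an exact nonlinear critic. The mixing weights of the rewards are never estimated, so the consistency assumption of \citet{sun} is not needed.

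Appendix~\ref{app:staged} describes a staged version with targets $\eps_\ell=2^{-\ell}$. It recovers convergence to a point, without the claim of stability.

\begin{Theorem}[Almost sure convergence of the actor step]\label{thm:as}
Under Assumptions \ref{as:reward} to \ref{as:critic}, suppose that a known policy $b\in\cP$ has a positive stationary law on $\mathcal S\times\mathcal A$. The staged outputs $\theta_\ell$ satisfy the following.
\begin{enumerate}
\item[(a)] Whatever the value of $\ea$, they converge almost surely to a point $\theta_*$ with $\Gap(\theta_*)=0$.
\item[(b)] Stage $\ell$ ends within the number of steps in \eqref{eq:samples} for $\eps=\eps_\ell$. With probability at least $1-\delta$, we have $\Gap(\theta_\ell)\le\eps_\ell$ for every $\ell$ such that $\eps_\ell$ satisfies \eqref{eq:floor}.
\end{enumerate}
\end{Theorem}
Part (a) comes from an elementary tie-breaking rule that takes effect after a game-dependent delay. Part (b) has no such delay. All proofs are in Appendix~\ref{app:theory}.

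\section{Examples and Lower Bounds}

The first example shows that stability cannot be part of the conclusion. The cycling behind it is well known \citep{singh}.

\begin{Proposition}\label{prop:cycle}
There is a game with $K=2$, $N=3$ and an exact linear critic that satisfies Assumptions 3.1 to 3.5 of \citet{sun}, and whose actor ODE has no asymptotically stable equilibrium.
\end{Proposition}

The next two examples concern the rate in \eqref{eq:samples} and the need for a condition such as \eqref{eq:floor}.

\begin{Proposition}\label{prop:lower}
Consider one-state games with two actions per agent, $m=N$ and constant $D,L,M$. Consider algorithms that succeed with probability at least $2/3$.
\begin{enumerate}
\item[(a)] Reaching $\Gap\le\eps$ requires $\Omega(\eps^{-2})$ steps, even when $N=d=\rho=1$ and $\ea=0$.
\item[(b)] There is a constant $c_2>0$ such that, with no hypothesis on the accuracy of $\cF$, reaching $\Gap\le c_2/N$ requires $2^{\Omega(N)}$ steps. This holds even when $K=2$ and the mixing weights are known.
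\end{enumerate}
\end{Proposition}

\section{Conclusion and Limitations}

A small set of shared critics, discovered from failed forecasts, leads heterogeneous agents to an equilibrium at the optimal rate in $\eps$. The guarantee covers cooperative, competitive and mixed games, and it allows nonlinear critics.

Our results concern a new algorithm, not the LOD iteration. They bound samples and not running time. The medians range over a net of $\cF$, and each actor step is a fixed-point problem. A hard step of this kind is expected, since bimatrix games are a special case and are PPAD-hard \citep{cdt}. Like those of \citet{sun}, our equilibria are first-order and need not be global Nash equilibria. The error $\ea$ ranges over mixtures of probe policies and over their state laws, so it asks more than the on-policy error used in single-agent analyses. For a misspecified nonlinear critic, small latent rank is an assumption. We have not optimized the powers of $\rho$ and $\tau$.

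\appendix
\section{Related Work}\label{app:related}

\textbf{Actor-Critic Methods in MARL.}
The analysis of \citet{sun} follows that of \citet{zhang18}, where all actors ascend one objective. Finite-time bounds are known for a single agent \citep{chenzhao}, for networked agents \citep{zhang26} and for agents in separate environments \citep{wang}. For games, \citet{donmez} treat zero-sum and identical-interest payoffs. The guarantees of \citet{maheshwari} and \citet{etesami} depend on the distance to a potential game. \citet{zhangmazumdar} obtain global convergence to a risk-averse equilibrium, and \citet{dandrea} obtain convergence of empirical play to a coarse correlated notion. We keep the original payoffs and return one stationary product policy.

\medskip\noindent\textbf{Function Approximation.}
\citet{ni}, \citet{xiong} and \citet{foster} learn global equilibria of episodic games. That solution concept is stronger than ours, and they impose structure on the dynamics or on Bellman backups. For one agent and a finite horizon, linear realizability of the action values of all policies suffices for online learning \citep{weisz}. With coverage, it also suffices for offline evaluation and optimization \citep{tkachuk,zheng}. The idea of drawing linear structure from realizability by perturbing the policy is due to \citet{weisz}. Our Lemma~\ref{lem:tangent} needs only two-point mixtures. The proof of Proposition~\ref{prop:rank}(b) is close in spirit to their argument and to the geometry in \citet{dadashi}.

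\medskip\noindent\textbf{Techniques.}
Counting rows by a rank argument follows \citet{jiang}. A table that grows by rows and columns appears in automata learning \citep{beimel}. The forecast \eqref{eq:forecast} is a version of the minimax value bounds of \citet{jianghuang}. Elimination by medians comes from \citet{littlestone} and \citet{roth}, and fixed points of forecasts were used for equilibrium learning by \citet{kakade}. Our contribution is to show, through \eqref{eq:key}, that critic accuracy makes the table small, and to turn this into an equilibrium guarantee.

\section{Theoretical Results}\label{app:theory}

\subsection{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

For (a), let $\cL$ be the span of the features. For (c), let $\cL$ be spanned by the rewards and the range of $P$. That range contains the constants, so $Q_i^\pi\in\cL$ by \eqref{eq:poisson}.

For (b), fix an agent $i$. Let $U$ be the set of states $s$ at which $Q_i^\pi(s,\cdot)$ is nonconstant for some $\pi$. Each difference $Q_i^\pi(s,a)-Q_i^\pi(s,a')$ is a rational function of $\pi$ with no pole on the convex set of policies. Unless it vanishes identically, its zero set is nowhere dense. Hence there is a policy $b$ with positive entries such that $Q_i^b(s,\cdot)$ is nonconstant at every $s\in U$.

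Let $W=\{G^bh:h\text{ is supported on }U\}$. The function $(\pi-b)Q_i^\pi$ vanishes off $U$. So \eqref{eq:I3} gives $Q_i^\pi\in Q_i^b+W$ for every $\pi$, modulo constants.

Conversely, let $h$ be supported on $U$ and put $f=Q_i^b+G^bh$. At $s\in U$, the number $(bQ_i^b)(s)$ lies strictly between the extremes of $Q_i^b(s,\cdot)$. If $h$ is small enough, then $(bf+h)(s)$ lies between the extremes of $f(s,\cdot)$. We can therefore choose a policy $\pi$, equal to $b$ off $U$, with $\pi f=bf+h$. By \eqref{eq:poisson},
\[
f=R^i+P(bf+h)+\text{const}=R^i+P\pi f+\text{const}.
\]
Thus $f=Q_i^\pi+\text{const}$, and $\dist(f,\cF)=0$.

Let $w$ be the dimension of $W$ modulo functions of seminorm zero. We have shown that the closure of $\cF$ contains a $w$-dimensional ball. As $u\to0$, this ball contains $\Omega(u^{-w})$ points at mutual distance at least $3u$. These points need distinct elements of a $u$-net, so $w\le d$.

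The functions $Q_i^\pi$ are therefore at distance zero from a space of dimension at most $d+1$. Choose $K$ agents whose rewards span all the rewards, and let $\cL$ be the sum of their spaces. Since $Q_i^\pi$ is linear in $R^i$, this space serves every agent. \qed

\subsection{Auxiliary Results}

\subsubsection{Expansions Along a Line of Policies}

Let $\Xi$ be a difference of two policies. Suppose that $\pi$ and $\pi+\beta\Xi$ lie in $\cP_{\rm mix}$, with $|\beta|\le1/(2\tau)$. Iterating \eqref{eq:I3} and using \eqref{eq:bounds} gives, modulo constants,
\begin{equation}\label{eq:Qseries}
Q_i^{\pi+\beta\Xi}=\sum_{j\ge0}\beta^j(G^\pi\Xi)^jQ_i^\pi,\qquad \spn\big((G^\pi\Xi)^jQ_i^\pi\big)\le\tau^{j+1}.
\end{equation}
By \eqref{eq:I2}, we have $J_i^{\pi+\beta\Xi}=J_i^\pi+\beta\mu^\pi\Xi Q_i^{\pi+\beta\Xi}$. Hence
\begin{equation}\label{eq:Jseries}
J_i^{\pi+\beta\Xi}=J_i^\pi+\sum_{j\ge1}\gamma_j\beta^j,\qquad \gamma_1=\mu^\pi\Xi Q_i^\pi,\qquad|\gamma_j|\le\tau^j .
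\end{equation}

\begin{Lemma}\label{lem:tangent}
Under the hypothesis of Theorem~\ref{thm:critic}, with $c_0$ small enough, we have $\ea<\zeta$. Moreover, for all $i$ and all $\pi,\pi'\in\cP$,
\[
\dist\big(G^\pi(\pi'-\pi)Q_i^\pi,\ \cL\big)\le\zeta .
\]
\end{Lemma}

\begin{proof}
Let $v\ge1$ be the least integer with $8\tau^2v^22^{-v}\le\zeta$. Then $v=O(\log(\rho\tau/e))$. For small $c_0$, the hypothesis gives $\ea\le\zeta/(8\tau v^2)$.

Let $\lambda$ be a linear functional that vanishes on $\cL$ and satisfies $|\lambda(f)|\le\|f\|$. Take $\Xi=\pi'-\pi$. On $[0,1/(2\tau)]$, the function $\beta\mapsto\lambda(Q_i^{\pi+\beta\Xi})$ is bounded by $\ea$. By \eqref{eq:Qseries}, it is within $\tau2^{-v}$ of a polynomial of degree at most $v$ whose derivative at zero is $\lambda(G^\pi\Xi Q_i^\pi)$.

On an interval of length $l$, A.~A.~Markov's inequality bounds the derivative of such a polynomial by $2v^2/l$ times its maximum modulus. Therefore
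\[
|\lambda(G^\pi\Xi Q_i^\pi)|\le4\tau v^2(\ea+\tau2^{-v})\le\zeta .
\]
By the Hahn--Banach theorem, the supremum of the left side over $\lambda$ is the distance to $\cL$.
\end{proof}

\subsubsection{Elliptical Potential Lemma}

The following is a form of a standard determinant argument \citep{abbasi}.

\begin{Lemma}\label{lem:potential}
Consider a sequence in the unit ball of a normed space of dimension at most $x$. Call a term \emph{explained} if it is within $\eta$ of a linear combination of earlier terms whose coefficients have $\ell_1$-norm at most $\sqrt{n(x)}$. Then fewer than $n(x)$ terms are unexplained.
\end{Lemma}

\begin{proof}
By John's theorem, there is a Euclidean norm with $\|z\|\le|z|\le\sqrt x\,\|z\|$. Start with $V=\eta^2I$. When a term $z$ has $z^\top V^{-1}z>1$, mark it and add $zz^\top$ to $V$. Each mark at least doubles $\det V$. Comparing the determinant with the trace after $n$ marks gives $2^n\le(1+n/\eta^2)^x$.

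At $n=n(x)$, the right side is at most $(2x/\eta)^{4x}$ and the left side is at least $(2x/\eta)^{6x}$. So fewer than $n(x)$ terms are marked.

For an unmarked term $z$, put $w=V^{-1}z$. Summing over the earlier marked terms $z_k$ gives
\[
z=\sum_k\langle z_k,w\rangle z_k+\eta^2w,\qquad \sum_k\langle z_k,w\rangle^2+\eta^2|w|^2\le1 .
\]
Thus $\|\eta^2w\|\le\eta$, and $z$ is explained by the Cauchy--Schwarz inequality.
\end{proof}

\subsubsection{Estimation Along One Trajectory}

\begin{Lemma}\label{lem:sample}
After any history, each of the following succeeds with conditional probability at least $1-\delta$.
\begin{enumerate}
\item[(a)] For $\sigma\in\cP$ and $u\in(0,1)$, estimate all $J_i^\sigma$ to accuracy $u$, in $\tO(\tau/u^2)$ steps.
\item[(b)] For $\sigma\in\cP$, form $\hat\mu$ with $|(\hat\mu-\mu^\sigma)(\pi-\sigma)f|\le\zeta$ for all $\pi\in\cP$ and $f\in\cF_0$, in $\tO(\tau^3(d+m)/\zeta^2)$ steps.
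\item[(c)] For $\pi\in\cP$, estimate one entry $A_{jk}(\pi)$ to accuracy $\zeta$, in $\tO(\tau^3/\zeta^2)$ steps.
\end{enumerate}
\end{Lemma}

\begin{proof}
Let $H$ be a multiple of $\tm$, and put $\omega=2^{-H/\tm}$. After $H$ steps of $\sigma$, the conditional law of the state is within $\omega$ of $\mu^\sigma$ in total variation. In each part, some $H=\tO(\tau)$ makes the bias at most one eighth of the required accuracy.

(a) Repeatedly play $\sigma$ for $H$ steps and record the next rewards. Each record has conditional bias at most $\omega$. By the Azuma--Hoeffding inequality and a union bound over agents, $\tO(u^{-2})$ records suffice.

(b) Record the states in the same way. The set $\cP$ is a union of $m$ Lipschitz images of $\Theta\times[-1/2,1/2]$. So it has a net of logarithmic size $\tO(m)$ at radius $\zeta/(8\tau)$, for the largest statewise total variation distance. Replacing $\pi$ by its net point changes $(\pi f)(s)$ by at most $\zeta/4$, in both the empirical and the true mean.

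For a net point and $f\in\cF_0$, the recorded values of $(\pi-\sigma)f$ are bounded by $2\tau$ and have conditional bias at most $4\tau\omega$. With $\tO(\tau^2(d+m)/\zeta^2)$ records, the Azuma--Hoeffding inequality makes all the deviations at most $\zeta/4$. The total error is at most $\zeta$.

(c) A trial for $\pi'$ plays $\sigma_j$ for $H$ steps, $\pi'$ for one step and $\pi_k$ for $H$ steps. It returns the sum of the last $H+1$ rewards of agent $i_k$. Put $Q_H=\sum_{t=0}^H(P\pi_k)^tR^{i_k}$. The conditional mean of the trial is within $(H+1)\omega$ of $\mu^{\sigma_j}\pi'Q_H$, and $\spn(Q_H-Q^k)\le\tau\omega$.

A trial for $\pi$ minus a trial for $\sigma_j$ therefore estimates $A_{jk}(\pi)$ with conditional bias at most $(2H+2+\tau)\omega$. This difference is bounded by $H+1$. So $\tO(H^2/\zeta^2)$ repetitions suffice, and each takes $O(H)$ steps.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:critic}}

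Give failure probability $\delta/(4t^2)$ to the $t$-th test, and the same to the $t$-th of the remaining calls to Lemma~\ref{lem:sample}. Estimate the gains $\tilde J_{ij}$ to accuracy $\zeta$. With probability at least $1-\delta$, all estimates have their stated accuracy. We work on this event.

A passed test then has error at most $3e/4+e/4=e$, which proves (a). A failed test satisfies
\begin{equation}\label{eq:fail}
|\hat J_i(\pi)-J_i^\pi|>e/2 .
\end{equation}
Each failure causes a deletion, a new column or a new row. We count these in turn. When applying Lemma~\ref{lem:potential}, we view $\cL$ modulo functions of seminorm zero.

\medskip\noindent\textbf{Step 1: Deletions.}
Some $f_k\in\cF_0$ has $\|f_k-Q^k\|\le2\zeta$. In every critic step,
\[
|\hat\mu_j(\pi-\sigma_j)f_k-\tilde A_{jk}|\le\zeta+2\zeta+\zeta=4\zeta,
\]
so $f_k$ is never deleted. If the median is more than $4\zeta$ from $\tilde A_{jk}$, then at least half of $\cV_k$ is deleted. Hence each column undergoes at most $\log_2|\cF_0|=\tO(d)$ deletion steps. In a critic step without a deletion,
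\begin{equation}\label{eq:table}
|\hat A_{jk}(\pi)-A_{jk}(\pi)|\le5\zeta\qquad\text{for all }j,k.
\end{equation}

\noindent\textbf{Step 2: Columns.}
For each column, take a nearest point to $Q^k$ in $\cL$ and divide it by $2\tau$. These vectors form a sequence in the unit ball of $\cL$.

Suppose that the term belonging to a new column $(i,\pi)$ is explained. By \eqref{eq:eta}, some $c$ with $\|c\|_1\le B_1$ then satisfies
\[
\Big\|Q_i^\pi-\sum_kc_kQ^k\Big\|\le2\tau\eta+(1+B_1)\zeta\le3B_1\zeta,
\]
where the sum is over earlier columns. By \eqref{eq:I2}, every row has $J_i^{\sigma_j}+\mu^{\sigma_j}(\pi-\sigma_j)Q_i^\pi=J_i^\pi$. Together with \eqref{eq:table}, this gives
\[
\res_{i,\pi}(c,J_i^\pi)\le\zeta+5B_1\zeta+3B_1\zeta\le9B_1\zeta .
\]
The algorithm would then not have added the column. So every term is unexplained, and Lemma~\ref{lem:potential} shows that there are fewer than $n_1$ columns.

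\medskip\noindent\textbf{Step 3: Rows.}
Fix a realization of the whole run, and let $\bar n<n_1$ be its final number of columns. Put $\pi_0=\sigma_0$. For $\sigma\in\cP$ and $0\le k\le\bar n$, define
\[
\lambda_\sigma^k(f)=\mu^\sigma(\sigma-\pi_k)f,\qquad\text{so that}\qquad|\lambda_\sigma^k(f)|\le\|f\| .
\]
Let $Y(\sigma)$ be the list of restrictions of $\lambda_\sigma^0,\dots,\lambda_\sigma^{\bar n}$ to $\cL$, with the maximum of the dual norms. The vectors $(Y(\sigma_j)-Y(\sigma_0))/2$, for $j\ge1$, lie in the unit ball of a space of dimension at most $\rho n_1$. Lemma~\ref{lem:potential} is deterministic, so it applies although this sequence is defined in hindsight.

Suppose that a failed test $(i,\pi)$ adds a row whose term is explained. Give $\sigma_0$ the weight that makes all weights sum to one. We obtain weights $a_j$ on the earlier rows with
\[
\sum_ja_j=1,\qquad\|a\|_1\le B_2,\qquad\Big\|Y(\pi)-\sum_ja_jY(\sigma_j)\Big\|\le2\eta .
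\]
Let $w$ be any function with $\|w\|\le2\tau^2$ and $\dist(w,\cL)\le2\zeta$. Split it into an element of $\cL$ of seminorm at most $3\tau^2$ and a remainder of seminorm at most $2\zeta$. By \eqref{eq:eta} and $B_2\ge3$,
\begin{equation}\label{eq:transfer}
\Big|\lambda_\pi^k(w)-\sum_ja_j\lambda_{\sigma_j}^k(w)\Big|\le6\tau^2\eta+2\zeta(1+B_2)\le3B_2\zeta .
\end{equation}

We use this estimate twice. First, \eqref{eq:I2} gives $J_i^\sigma=J_i^{\pi_0}+\lambda_\sigma^0(Q_i^{\pi_0})$. Taking $k=0$ and $w=Q_i^{\pi_0}$ yields
\[
\Big|\sum_ja_jJ_i^{\sigma_j}-J_i^\pi\Big|\le3B_2\zeta .
\]
Second, for a current column $k$, take $w=G^{\pi_k}(\pi-\pi_k)Q^k-Q^k$. This function meets both conditions by \eqref{eq:bounds} and Lemma~\ref{lem:tangent}. By \eqref{eq:key}, the quantity $\mu^\sigma(\pi-\sigma)Q^k$ equals $\lambda_\sigma^k(w)$ plus a number that does not depend on $\sigma$. It vanishes at $\sigma=\pi$. So \eqref{eq:transfer} yields
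\[
\Big|\sum_ja_jA_{jk}(\pi)\Big|\le3B_2\zeta .
\]

Now insert the estimates $\tilde J_{ij}$ and use \eqref{eq:table}. For every $\|c\|_1\le B_1$,
\[
\Big|\sum_ja_j\Big(\tilde J_{ij}+\sum_k\hat A_{jk}(\pi)c_k\Big)-J_i^\pi\Big|\le4B_2\zeta+8B_1B_2\zeta\le12B_1B_2\zeta .
\]
Since $\sum_ja_j=1$ and $\|a\|_1\le B_2$, it follows that for all such $c$ and all $y$,
\[
|y-J_i^\pi|\le B_2\res_{i,\pi}(c,y)+12B_1B_2\zeta .
\]
By \eqref{eq:forecast}, this gives $\hat J_i(\pi)\ge J_i^\pi-12B_1B_2\zeta$. Because a row was added, some pair $(c,y)$ has residual at most $9B_1\zeta$. That pair gives
\[
\hat J_i(\pi)\le J_i^\pi+18B_1B_2\zeta+12B_1B_2\zeta=J_i^\pi+e/2 .
\]
The two bounds contradict \eqref{eq:fail}. So every term is unexplained, and fewer than $n_2$ rows are added.

\medskip\noindent\textbf{Step 4: Totals.}
We have $n_1=\tO(\rho)$, $n_2=\tO(\rho^2)$ and $\zeta^{-2}=\tO(\rho^3/e^2)$. The number of failures is at most
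\[
n_1\log_2|\cF_0|+n_1+n_2=\tO(\rho(\rho+d)),
\]
which proves (b). Each failure measures at most $n_1n_2$ entries, at a cost of $\tO(\tau^3\rho^6/e^2)$ steps. Creating all the rows costs $\tO(\tau^3\rho^5(d+m)/e^2)$ steps. Adding these costs proves (c). \qed

\subsection{Proof of Theorem~\ref{thm:actor}}

We have $q=O(\log(DL\tau/\eps))$ and $e=\eps/(8DL\tau q^2)$. For small $c_1$, condition \eqref{eq:floor} therefore implies the hypothesis of Theorem~\ref{thm:critic}. We work on the event of that theorem.

Every actor step except the last ends with a failed test. So there are $\tO(\rho(\rho+d))$ actor steps. Each runs at most $2qm$ tests, and each test takes $\tO(\tau/e^2)$ environment steps. Adding the cost in Theorem~\ref{thm:critic}(c) gives \eqref{eq:samples}.

Let $\theta$ be the output. The forecast did not change during the last actor step, so all values in \eqref{eq:diff} are within $e$ of the true gains. Fix a coordinate $p$, and apply \eqref{eq:Jseries} with $\pi=\pi_\theta$, $\Xi=\partial_p\pi_\theta/L$ and $i=i(p)$. By the policy gradient formula, which follows from \eqref{eq:I2}, we have $\partial_pJ_i^{\pi_\theta}=L\gamma_1$.

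For $|\beta|\le1/(2\tau)$, the series is within $4^{-q}$ of its truncation at degree $2q$. The central difference rule is exact for polynomials of that degree, and each fraction in \eqref{eq:diff} has modulus at most one. Hence
\begin{equation}\label{eq:graderr}
|\hat g_p(\theta)-\partial_pJ_{i(p)}^{\pi_\theta}|\le4L\tau q^2(e+4^{-q})\le\eps/D .
\end{equation}
Let $\hat g^i$ be the block of $\hat g$ owned by agent $i$. Since $\Theta$ is a product, the fixed-point equation gives $\langle\hat g^i(\theta),\vartheta-\theta^i\rangle\le0$ for all $\vartheta\in\Theta^i$. Combining this with \eqref{eq:graderr} and $\|\vartheta-\theta^i\|_1\le D$ yields $\Gap(\theta)\le\eps$. \qed

\subsection{Proof of Theorem~\ref{thm:as}}

We use the notation of Appendix~\ref{app:staged}. By the calculation in \eqref{eq:graderr}, step 2 of stage $\ell$ estimates $\Gap(\vartheta_\ell)$ within $\eps_\ell/4$, with probability at least $1-\delta_\ell$. An accepted candidate then has gap at most $3\eps_\ell/4$. If the candidate is rejected, Theorem~\ref{thm:actor} applies to step 3. A union bound proves the accuracy claim in (b). Each stage obeys \eqref{eq:samples}, and these bounds sum geometrically.

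For (a), let $E$ be the zero set of $\Gap$. It is compact, and it is nonempty by Brouwer's theorem. Its support function is convex, hence differentiable almost everywhere. So $\langle\xi,\cdot\rangle$ almost surely has a unique maximizer $\theta_*$ on $E$.

The Azuma--Hoeffding inequality and the Borel--Cantelli lemma give the following almost surely, for all large $\ell$. Step 1 visits each state-action pair a fixed positive fraction of the time. The empirical kernel and rewards have error $O(2^{-\ell}/\ell)$. The estimate in step 2 is accurate. The constants here depend on the game.

The gradients are rational functions of $(P,R,\pi_\theta,\nabla\pi_\theta)$, with no pole near the compact set of true values. They are therefore locally Lipschitz in $(P,R)$, uniformly in $\theta$. It follows that $\sup_\theta|\Gap_\ell(\theta)-\Gap(\theta)|\le\eps_\ell/8$ for all large $\ell$.

For such $\ell$, the point $\theta_*$ is feasible in step 1. Thus $\langle\xi,\vartheta_\ell\rangle\ge\langle\xi,\theta_*\rangle$ and $\Gap(\vartheta_\ell)\le\eps_\ell/4$, so the candidate is accepted. Every limit point of $(\theta_\ell)$ then lies in $E$ and maximizes $\langle\xi,\cdot\rangle$ there. By uniqueness and compactness, $\theta_\ell\to\theta_*$. \qed

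\subsection{Proof of Proposition~\ref{prop:cycle}}

Take one state. Agents 1 and 2 choose $a^1,a^2\in\{\pm1\}$, and agent 3 has a single action. The latent objectives are $(1+a^1a^2)/2$ and $(1-a^1a^2)/2$. The weights $(1,0)$, $(0,1)$ and $(1/2,1/2)$ are known, so they are consistently estimated. The team objective is constant.

Use the single feature $a^1a^2$. Its matrix has full column rank and does not span the constants. The critic limits $\pm1/2$ represent both latent action-value functions up to constants.

Let agents 1 and 2 play $+1$ with probabilities $(1+x)/2$ and $(1+y)/2$, where $x,y\in[-1/2,1/2]$. The actor ODE is the projection onto this square of
\[
\dot x=y/2,\qquad\dot y=-x/2 .
\]
At an equilibrium, $y\ne0$ forces $x=\operatorname{sign}(y)/2$, and $x\ne0$ forces $y=-\operatorname{sign}(x)/2$. Only the origin satisfies both conditions. Near the origin, $x^2+y^2$ is conserved, so the origin is not asymptotically stable. \qed

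\subsection{Proof of Proposition~\ref{prop:lower}}

In both parts, $\theta^i$ is the probability that agent $i$ plays action 1.

(a) Let $\Theta=[1/4,3/4]$ and $\eps\le1/32$. The rewards are Bernoulli, with mean $1/2$ for action 0 and $1/2\pm8\eps$ for action 1. The feature $\phi(a)=a$ is exact. The gradient is $\pm8\eps$, so $\Gap(\theta)\le\eps$ forces $\theta\ge5/8$ in one case and $\theta\le3/8$ in the other. Each step contributes $O(\eps^2)$ to the Kullback--Leibler divergence between the two cases. Pinsker's inequality gives the bound.

(b) We use a consequence of \citet[Corollary 1.9]{rubinstein}. For some constant $\eps_0\in(0,1)$, every randomized algorithm that finds an $\eps_0$-Nash equilibrium of all $n$-player binary-action games with payoffs $u_j\in[0,1]$ needs $2^{\Omega(n)}$ payoff queries. We reduce from this problem by an imitation construction, as in \citet{mclennan}.

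Let $N=2n$, $\alpha=\eps_0/8$ and $\Theta^i=[\alpha,1-\alpha]$. The first $n$ agents choose $x\in\{0,1\}^n$ and share the reward $F^1$. The others choose $y\in\{0,1\}^n$ and share the reward $F^2$, where
\[
F^1=\frac1n\sum_j\mathbf 1\{x_j=y_j\},\qquad F^2=\frac1n\sum_ju_j(y_j,x_{-j}).
\]
One environment step can be simulated with $n$ payoff queries. Each gain is affine in the agent's own parameter, with slope at most $1/n$ in modulus. So if $\Gap(\theta)\le\alpha/n$, no deviation in $[0,1]$ gains more than $2\alpha/n$.

Fix $j$. Against the law of $x_{-j}$, let $\gamma\in[0,1]$ be the loss of player $j$'s worse action in the original game. Let $z$ and $z'$ be the probabilities that $x_j$ and $y_j$ equal that action. The agent choosing $y_j$ can gain $z'\gamma/n$, so $z'\gamma\le2\alpha$.

If $z'\ge1/4$, then $\gamma\le8\alpha$. Otherwise, the agent choosing $x_j$ can gain $z(1-2z')/n\ge z/(2n)$, so $z\le4\alpha$. In both cases $z\gamma\le\eps_0$. The law of $x$ is therefore an $\eps_0$-Nash equilibrium of the original game. The claim follows with $c_2=2\alpha$. \qed

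\section{Algorithms}\label{app:staged}

\textbf{Staged LCD.}
Draw a standard Gaussian vector $\xi\in\R^m$ once. For $\ell=1,2,\ldots$, put $\eps_\ell=2^{-\ell}$ and $\delta_\ell=\delta2^{-\ell-1}$, and do the following.
\begin{enumerate}
\item Play $b$ for $\ell^34^\ell$ steps. Let $\Gap_\ell$ be the gap function of the game with the empirical kernel and mean rewards. Let $\vartheta_\ell$ maximize $\langle\xi,\theta\rangle$ subject to $\theta\in\Theta$ and $\Gap_\ell(\theta)\le\eps_\ell/8$. If this is undefined, choose any $\vartheta_\ell\in\Theta$.
\item Estimate the gradients at $\vartheta_\ell$ by \eqref{eq:diff}, with $q$ and $e$ set for the target $\eps_\ell/4$. In place of the forecasts, use gains measured to accuracy $e$ by Lemma~\ref{lem:sample}(a), with total failure probability $\delta_\ell$. If the resulting estimate of the gap is at most $\eps_\ell/2$, output $\theta_\ell=\vartheta_\ell$.
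\item Otherwise, run Algorithm~\ref{alg} with inputs $(\eps_\ell,\delta_\ell)$ and let $\theta_\ell$ be its output. If it exceeds the budget \eqref{eq:samples} or empties a set $\cV_k$, stop it and output $\theta_\ell=\vartheta_\ell$.
\end{enumerate}

\end{document}
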